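\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\bK}{\mathbf K}
\newcommand{\tk}{\tilde k}
\newcommand{\drm}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
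\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\wind}{wind}
\allowdisplaybreaks

\begin{document}
\title{The Large-Population Limit of Linear Equilibria in a Heterogeneous Mean-Variance Investment Game over a Random Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mean-variance investment game with relative performance concerns and many heterogeneous agents. The horizon is exponential, risk aversion is inversely proportional to wealth, and excess returns are proportional to the loadings on the common noise. Types follow any compactly supported law under which idiosyncratic volatilities are positive and each agent, acting alone, has a long equilibrium position. We consider time-consistent linear feedback equilibria with nonnegative own-wealth coefficients, and show that one explicit population average $\cR$ governs the limit. The mean-field game has such an equilibrium if and only if $\cR<1$. It is then unique, and exact equilibria of the $n$-agent game converge to it at rate $1/n$ plus the sampling error of the types. If $\cR>1$, the $n$-agent game has exponentially many equilibria for large $n$, although the mean-field game has none. In that case, along every sequence of equilibria with bounded own-wealth coefficients and cross-coefficients of order $1/n$, the worst-case second moment of terminal wealth grows at least linearly in $n$. This order is attained.

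\medskip
\noindent\textit{MSC2020 Codes}: Primary 91A16, 91G10. Secondary 93E20, 47B35.

\medskip
\noindent\textit{Keywords}: mean-variance criterion; random horizon; heterogeneous agents; mean-field limit; feedback Nash equilibrium; Toeplitz operator
\end{abstract}

\section{Introduction}

A mean-variance investor who cannot commit must plan against her own later decisions. The resulting equilibrium strategies were studied in continuous time by Basak and Chabakauri \cite{BC} and, in a general Markovian setting, by Bj\"ork, Khapko and Murgoci \cite{BKM}. Bj\"ork, Murgoci and Zhou \cite{BMZ} let risk aversion be inversely proportional to wealth, so that positions scale with wealth. Landriault, Li, Li and Young \cite{LLLY} treated this criterion over a random horizon.

Competition enters when investors compare their wealth with that of their peers, as in Espinosa and Touzi \cite{ET}. Lacker and Zariphopoulou \cite{LZ} solved such games for heterogeneous populations with exponential and power utility. Guan and Hu \cite{GH} did so for mean-variance agents with constant risk aversion. In these equilibria nobody reacts to a competitor's wealth, and the mean-field limit can be read from the formulas. Cheng, Liang, Wang and Yu \cite{CLWY} recently proved existence of an open-loop mean-field equilibrium when risk aversion depends on an agent's standing relative to the average.

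Liang, Xiong and Yang \cite{LXY} combined competition, wealth-dependent risk aversion and a random horizon. Strategies then depend on the competitors' wealth. They gave formulas for identical agents and for two agents, and passed to the limit for identical agents. They left open both the heterogeneous mean-field game and convergence to it \cite[Section 3.3]{LXY}.

The general convergence theorems of Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} and Lacker \cite{La} do not cover this model. Neither does the theorem of Possama\"i and Rossato \cite{PR} for time-inconsistent games. All three concern symmetric players, a finite horizon and uncontrolled volatility. For symmetric linear-quadratic games, Huang and Zhou \cite{HZ} characterized asymptotic solvability on a finite horizon, and Papavassilopoulos \cite{Pa} gave sufficient conditions on an infinite horizon. Cardaliaguet and Rainer \cite{CR} showed that history-dependent strategies can produce additional limits in ergodic games.

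We address both questions of \cite{LXY} for linear feedback strategies with nonnegative own-wealth coefficients. We assume that the horizon is exponential, that risk aversion is inversely proportional to wealth, and that excess returns are proportional to the loadings on the common noise. Idiosyncratic volatilities, risk tolerances and competition weights may follow any law on a compact set as in Assumption \ref{ass}. We impose no weak-coupling or short-horizon condition. There are three contributions.

First, we solve the heterogeneous mean-field game (Theorem \ref{th:mfg}). An equilibrium exists if and only if the explicit number $\cR$ in \eqref{eq:R} is less than one. It is then unique and is obtained from one linear equation.

Second, for $\cR<1$ we construct exact equilibria of the heterogeneous $n$-agent game and prove that they converge, with a rate (Theorem \ref{th:sub}). Call a sequence of equilibria \emph{diffuse} if the own-wealth coefficients are nonnegative and bounded and the cross-coefficients are $O(1/n)$. Every diffuse sequence with second moments of order $o(n)$ has the same limit.

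Finally, we show that the mean-field description fails for $\cR>1$ (Theorem \ref{th:super}). The $n$-agent game then has exponentially many equilibria, each with an eigenvalue within $O(1/n)$ of the level at which variance becomes infinite. Their worst-case second moments are of order $n$, and no diffuse sequence does better. At that size, an agent's influence of order $1/n$ on the average has an effect of order one on her own decision. This already happens for identical agents (Corollary \ref{cor:hom}).

Several of our tools have precedents. A winding number was used as a solvability criterion for linear rational expectations models by Onatski \cite{On}. Division of a matrix function by a spectral factor is classical \cite{Ma}, and our scaling of quadratic forms follows \cite{HZ}. Obtaining exponentially many equilibria by choosing a root for each player is familiar from scalar linear-quadratic games \cite{En,CBZ}. Here the relevant operator is a compact perturbation of a Toeplitz operator, so the winding number gives only its index. The main new step is a maximum principle that determines its kernel for every type distribution (Proposition \ref{pr:M}).

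Section \ref{sec:n} formulates the $n$-agent game and derives the best responses. Section \ref{sec:mf} solves the mean-field game. Section \ref{sec:lim} states the limit theorems, and Section \ref{sec:num} gives an example. The longer proofs are in the appendices.

\section{The $n$-agent game}\label{sec:n}

\subsection{Model formulation}

Let $B,W_1,W_2,\ldots$ be independent Brownian motions. Let $\tau$ be an independent exponential time with rate $\lambda$, and let $r\ge0$ be the interest rate. In the model of \cite{LXY}, agent $i$ holds an amount $\pi_i$ in a stock with drift $b_i>r$, idiosyncratic volatility $\xi_i$ and common volatility $\sigma_i$. She evaluates $X_i(\tau)-\phi_i\bar X(\tau)$, where $\bar X$ is the average wealth. She puts weight $\mu_{i1}x_i+\mu_{i2}$ on its mean and $-\gamma_i$ on its variance.

We take $\mu_{i2}=0$ and assume that
\[
\sigma_i=\sigma\,(b_i-r)\qquad\text{for a common constant }\sigma\ge0 .
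\]
For $\sigma>0$ this is the exact one-factor pricing relation of Ross \cite{Ro}. For $\sigma=0$ the stocks are independent. Replace $\pi_i$ by $(b_i-r)\pi_i$ and $\xi_i$ by $\xi_i/(b_i-r)$, and put $\mu_i=\mu_{i1}/(2\gamma_i)$. The model becomes
\begin{align}
\drm X_i&=rX_i\,\drm t+\pi_i\,(\drm t+\sigma\,\drm B+\xi_i\,\drm W_i),\label{eq:X}\\
J_i(x)&=\mu_ix_i\,\E_x[X_i(\tau)-\phi_i\bar X(\tau)]-\tfrac12\Var_x[X_i(\tau)-\phi_i\bar X(\tau)].\label{eq:J}
\end{align}
The type of agent $i$ is $\eta_i=(\xi_i,\mu_i,\phi_i)$. We write
\[
L=\lambda-r,\qquad\delta=\lambda-2r,\qquad v=\xi^2+\sigma^2 .
\]
The following is assumed throughout.

\begin{assumption}\label{ass}
We have $\delta>0$. All types lie in a compact set
\[
\mathcal Z\subset(0,\infty)\times\big(r^2/(L\delta),\infty\big)\times[0,1].
\]
The empirical law $m_n$ of $\eta_1,\ldots,\eta_n$ converges weakly to a law $m$.
\end{assumption}

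The lower bound on $\mu$ says that an agent acting alone has a long equilibrium position; see \eqref{eq:k}. Integration over types with respect to $m$ and $m_n$ is denoted by $\av{\cdot}$ and $\av{\cdot}_n$. The unit \emph{row} vectors are $e_1,\ldots,e_n$, and $\bar e=\frac1n\sum_ie_i$. The $i$-th row of a matrix $K$ is $K_i$. Positive constants $c,C$, and the bounds $O(\cdot)$ and $o(\cdot)$, are uniform in $n$ and in the agents.

\begin{definition}[Admissible profile]
A real $n\times n$ matrix $K$, identified with the feedback profile $\pi=KX$, is admissible if
\[
M(K):=\sup_{x\ne0}\ \E_x|X(\tau)|^2/|x|^2<\infty .
\]
\end{definition}

\begin{definition}[Time-consistent equilibrium]\label{def:eq}
Let $J_i^{\epsilon,q}$ be the objective of agent $i$ when she holds the constant $q$ on $[0,\epsilon)$ and $K_iX$ afterwards, while each $j\ne i$ holds $K_jX$ throughout. An admissible $K$ is an equilibrium if
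\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big(J_i(x)-J_i^{\epsilon,q}(x)\big)\ge0
\qquad\text{for all }i,\ x\in\mathbb R^n,\ q\in\mathbb R .
\]
\end{definition}

\begin{remark}
This is the notion of \cite[Definition 2.2]{LXY}, with feedback on the whole wealth vector. In the computations of \cite{LXY}, the competitors' positions enter the best response as constants, and their feedback expressions are substituted afterwards. We keep them as feedback rules throughout. Our cross-coefficients therefore differ from those in \cite{LXY}, even for identical agents.
\end{remark}

\begin{remark}
If $r=0$, arbitrary $\mu_{i2}$ are covered by translation. The profile $K(x+s)$ with $s_i=\mu_{i2}/\mu_{i1}$ is an equilibrium exactly when $K$ is one for $\mu_{i2}=0$.
\end{remark}

\subsection{Best responses}

Put $\Delta(z,w)=\delta-z-w-\sigma^2zw$, and let $z_c\le\delta/2$ be the positive root of $\Delta(z,z)=0$. Define the convex sets
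\[
\cD=\{z\in\mathbb C:\Delta(z,\bar z)>0\},\qquad\HH=\{z\in\mathbb C:\re z\le z_c\}.
\]
Then $\{|z|<z_c\}\subset\cD\subset\HH$, and $\re\Delta>0$ on $\cD\times\cD$. On symmetric matrices define
\[
\cN_0H=\delta H-K^\top H-HK-\sigma^2K^\top HK,\qquad
\cN H=\cN_0H-\sum_j\xi_j^2H_{jj}K_j^\top K_j .
\]
It\^o's formula gives $e^{-\lambda t}\E_x[X(t)^\top HX(t)]=x^\top(e^{-t\cN}H)x$. Hence $K$ is admissible if and only if all eigenvalues of $\cN$ have positive real part. In that case $\cN^{-1}$ preserves the positive semidefinite order, and
\[
M(K)=\lambda\|Y\|,\qquad Y:=\cN^{-1}I .
\]
Testing $\cN_0Y\succeq I$ on an eigenvector shows that the spectrum of an admissible $K$ lies in $\cD$.

With $\varphi_i=e_i-\phi_i\bar e$, the first two moments of the relative terminal wealth $\varphi_iX(\tau)$ are $G_ix$ and $x^\top H_ix$, where
\[
G_i=\lambda\varphi_i(L-K)^{-1},\qquad H_i=\lambda\,\cN^{-1}(\varphi_i^\top\varphi_i).
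\]

\begin{theorem}[Verification theorem]\label{th:ver}
An admissible $K$ is an equilibrium if and only if, for all $i$,
\begin{equation}\label{eq:F}
F_i:=e_iH_i(I+\sigma^2K)+\xi_i^2(H_i)_{ii}K_i-G_{ii}(\mu_ie_i+G_i)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal L$ and $\mathcal L^q$ be the generators without and with the deviation. By the Markov property and It\^o's formula, the deviation changes each of the two moment functions $g$ by $\epsilon(\mathcal L^q-\mathcal L)g+o(\epsilon)$. Hence $\epsilon^{-1}(J_i^{\epsilon,q}-J_i)$ tends to
\[
(\mu_ix_i+G_ix)(\mathcal L^q-\mathcal L)(G_ix)-\tfrac12(\mathcal L^q-\mathcal L)(x^\top H_ix).
\]
This is concave in $q$ because $H_i\succeq0$. At $q=K_ix$ it vanishes and has derivative $-F_ix$.
\end{proof}

To separate the mean-field part of \eqref{eq:F}, define for a type $\eta$ and a number $k$
\[
p=\delta-2k-vk^2,\qquad a=\frac{\lambda}{L-k},\qquad P=\frac\lambda p,\qquad
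\rho=\frac{a^2}P=1-\frac{(r+k)^2+\lambda vk^2}{(L-k)^2}.
\]
Also put
\begin{equation}\label{eq:k}
\hat\mu(k)=a\Big(\frac{1+vk}{\rho}-1\Big),\qquad f(k)=a(\hat\mu(k)-\mu)=P(1+vk)-a(\mu+a).
\end{equation}
On the interval $\{k\ge0:p>0\}$, the function $\hat\mu$ increases from $r^2/(L\delta)$ to $\infty$, and $\hat\mu'\ge v$. So $f$ has exactly one root $k(\eta)$ there, and $0<k(\eta)<z_c$. This is the single-agent equilibrium of \cite{LLLY}, and $f=0$ is equivalent to the cubic in \cite[Section 3.2]{LXY}. From now on $k$ means $k(\eta)$, and $\bar k=\max_{\mathcal Z}k<z_c$. Finally, set
\begin{equation}\label{eq:beta}
\beta(z)=v+(1+vk)\frac{1+\sigma^2z}{\Delta(k,z)}-\frac{\rho}{L-z},\qquad
\nu(z)=p\Big(\frac{1+\sigma^2z}{\Delta(k,z)}-\frac a{L-z}\Big).
\end{equation}
A subscript $i$ means evaluation at $\eta_i$. A tilde means that $k_i$ is replaced by a trial value $\tk_i\ge0$ with $\tilde p_i>0$.

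Write $K=\diag(\tk)+U$, and define the rows
\[
A_i=(\tilde a_iU_i-\lambda\phi_i\bar e)(L-K)^{-1},\qquad
D_i=\big(\tilde P_i(1+v_i\tk_i)U_i-\lambda\phi_i\bar e\big)\Delta(\tk_i,K)^{-1}.
\]
Acting on quadratic forms, $\cN$ satisfies
\begin{align}
\cN(x_i^2)&=\tilde p_ix_i^2-2(1+v_i\tk_i)x_i\,U_ix-v_i(U_ix)^2,\label{eq:Ndiag}\\
\cN(x_i\,D_ix)&=x_i\,D_i\Delta(\tk_i,K)x-(U_ix)\,D_i(I+\sigma^2K)x-\xi_i^2D_{ii}(K_ix)^2.\notag
\end{align}
It follows that
\[
G_i=\tilde a_ie_i+A_i,\qquad H_i=\tilde P_ie_i^\top e_i+e_i^\top D_i+D_i^\top e_i+Q_i,\qquad Q_i=\cN^{-1}\Sigma_i,
\]
where $\Sigma_i$ is the symmetric matrix with
\begin{equation}\label{eq:Sigma}
x^\top\Sigma_ix=\lambda\phi_i^2(\bar ex)^2+\tilde P_iv_i(U_ix)^2+2(U_ix)\,D_i(I+\sigma^2K)x+2\xi_i^2D_{ii}(K_ix)^2 .
\end{equation}
Substitution in \eqref{eq:F} gives the exact identity
\begin{equation}\label{eq:dec}
F_i=f_i(\tk_i)e_i+\tilde P_i\big[U_i\tilde\beta_i(K)-\phi_i\bar e\,\tilde\nu_i(K)\big]
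+e_iQ_i(I+\sigma^2K)+\xi_i^2(Q_i)_{ii}K_i+Z_i,
\end{equation}
in which $Z_i=D_{ii}\big(e_i+(\sigma^2+2\xi_i^2)K_i\big)-A_{ii}\big((\mu_i+\tilde a_i)e_i+A_i\big)$. The last three terms of \eqref{eq:dec} express the agent's influence on the population.

\subsection{The response function}

Define
\[
\Gamma(z)=\frac{\nu(z)}{\beta(z)},\qquad T(z)=\frac{\Gamma(z)}{z-k},\qquad
\Psi(z)=\frac z{L-z}\big(1-T(z)\big).
\]
The factor $z/(L-z)$ does not depend on the type. The next lemma can therefore be averaged over any population. Its proof is in Appendix \ref{app:pick}.

\begin{lemma}\label{le:pick}
For every type, $\beta$, $1/\beta$ and $\Gamma$ are analytic near $\HH$, and $\beta,\Gamma>0$ on $(0,z_c]$. Moreover,
\[
\im\Psi>0\ \text{ on }\HH\cap\{\im z>0\},\qquad
\Psi<0\ \text{ on }(-\infty,0),\qquad\Psi'>0\ \text{ on }(k,z_c].
\]
\end{lemma}

The number that governs the limit is
\begin{equation}\label{eq:R}
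\boxed{\ \cR=\av{\phi\,T(z_c)}=\int_{\mathcal Z}\frac{\phi\,\nu(z_c)}{(z_c-k)\,\beta(z_c)}\,m(\drm\eta).\ }
\end{equation}
To interpret it, suppose that the benchmark follows $\drm\bar X=r\bar X\drm t+z\bar X(\drm t+\sigma\drm B)$. By the first two terms of \eqref{eq:dec}, a negligible agent then holds $kX+\phi\Gamma(z)\bar X$. The part of her conditional mean wealth that moves with the benchmark is $\phi T(z)\bar X$. The variance of $\bar X(\tau)$ becomes infinite at $z=z_c$. So $\cR$ is the average wealth generated by one unit of benchmark at that exposure.

\section{The mean-field game (MFG)}\label{sec:mf}

\subsection{Model formulation}

Different types grow at different rates, so the average wealth alone is not a Markov state. We use $\cX(t)\in L^2(m)$, the mean wealth of each type conditional on $B$. On this space $\bar e$ denotes the functional $\av{\cdot}$.

A linear profile consists of bounded Borel functions $\tk:\mathcal Z\to[0,\infty)$ and $u:\mathcal Z^2\to\mathbb R$. An agent of type $\eta$ with wealth $X$ holds
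\[
\tk(\eta)X+U_\eta\cX,\qquad U_\eta\cX=\int u(\eta,\eta')\cX(\eta')\,m(\drm\eta').
\]
With $(\bK\cX)(\eta)=\tk(\eta)\cX(\eta)+U_\eta\cX$, the population evolves by
\[
\drm\cX=r\cX\,\drm t+\bK\cX\,(\drm t+\sigma\,\drm B).
\]

\begin{definition}[Linear mean-field equilibrium]
A linear profile is admissible if $X(\tau)$ and $\|\cX(\tau)\|$ have finite second moments for every type and every initial state $(x,\cX)$. It is a linear mean-field equilibrium (MFE) if, in addition, the condition of Definition \ref{def:eq} holds for every type and initial state. Here $\bar X=\bar e\cX$, and a deviation does not affect $\cX$.
\end{definition}

\subsection{Heterogeneous mean-field equilibrium}

Let $\chi(z)=1-\av{\phi T(z)}$, so that $\chi(z_c)=1-\cR$. By Lemma \ref{le:pick}, $z\chi(z)/(L-z)$ is strictly increasing on $(\bar k,z_c]$. Fix $R\in(\bar k,z_c)$ such that $\chi$ has no zero in $[R,z_c)$. On this interval $\chi>0$ if $\cR<1$, and $\chi<0$ if $\cR\ge1$.

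Let $\cH$ be the Hardy space $H^2$ of the disk $|z|<R$. Write $h[z,k]=(h(z)-h(k))/(z-k)$, and define a bounded operator on $\cH$ by
\[
(\cM h)(z)=\av{\phi\,\Gamma(z)\,h[z,k]}.
\]
Let $\cM_n$ be the same operator for $m_n$. The integrand is a Lipschitz operator-valued function of the type. Hence $\|\cM_n-\cM\|\le Cd_{\rm W}(m_n,m)\to0$, where $d_{\rm W}$ is the $1$-Wasserstein distance.

\begin{proposition}\label{pr:M}
\begin{itemize}
\item[$(1)$] If $\cR<1$, then $I-\cM$ is invertible.
\item[$(2)$] If $\cR\ge1$, then $\ker(I-\cM)$ contains a function $h$ with $\av{|h(k)|^2}>0$.
\item[$(3)$] If $\cR>1$, then $I-\cM$ is onto. Its kernel is spanned by one function $h$, which is real on the real axis, extends analytically to a neighborhood of $\HH$, and satisfies
\[
\max_{\eta\in\operatorname{supp}m}h(k(\eta))=1<h(z_c).
\]
\end{itemize}
\end{proposition}

\begin{theorem}\label{th:mfg}
A linear MFE exists if and only if $\cR<1$. It is then unique, up to $m$-null sets of $\eta'$, and is given by
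\begin{equation}\label{eq:u}
\tk(\eta)=k(\eta),\qquad u(\eta,\eta')=\phi\,h_\eta\big(k(\eta')\big),\qquad h_\eta=(I-\cM)^{-1}\Gamma_\eta ,
\end{equation}
where $\phi$ and $\Gamma_\eta$ belong to the type $\eta$.
\end{theorem}

Both results are proved in Appendix \ref{app:mf}.

\begin{remark}\label{re:sign}
The restriction $\tk\ge0$ is automatic if $(3\lambda-4r)v\ge1$ for all types. Indeed, an own-wealth coefficient $s$ must satisfy $p(s)>0$ and $\hat\mu(s)=\mu$. If $s<-1/v$, then $\hat\mu(s)<0$. If $-1/v\le s<0$, then $p(s)\ge\delta$, and $(L-s)^2\ge4L|s|$ gives
\[
\hat\mu(s)(L-s)p(s)=(r+s)^2+vs\big[(L-s)^2+\lambda s\big]\le r^2 .
\]
In both cases $\hat\mu(s)\le r^2/(L\delta)<\mu$.
\end{remark}

\section{The large-population limit}\label{sec:lim}

A sequence of matrices $K^n$ is \emph{diffuse} if $0\le K^n_{ii}\le C$ and $|K^n_{ij}|\le C/n$ for $i\ne j$.

\subsection{Convergence below the threshold}

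If $\cR<1$, Theorem \ref{th:mfg} also applies to $m_n$ for large $n$. Let $u_n$ be the corresponding kernel \eqref{eq:u}. The bound on $\cM_n-\cM$ gives $\sup|u_n-u|\le Cd_{\rm W}(m_n,m)$.

\begin{theorem}\label{th:sub}
Suppose that $\cR<1$.
\begin{itemize}
\item[$(1)$] For all large $n$ there is an equilibrium $K^n$ with $M(K^n)\le C$ and
\[
\max_i|K^n_{ii}-k_i|+\max_{i\ne j}|nK^n_{ij}-u_n(\eta_i,\eta_j)|\le C/n .
\]
\item[$(2)$] Every diffuse sequence of equilibria with $M(K^n)=o(n)$ satisfies, for large $n$ and all $x\in\mathbb R^n$,
\[
\max_i\Big|K_i^nx-k_ix_i-\frac1n\sum_ju_n(\eta_i,\eta_j)x_j\Big|
\le C\sqrt{\frac{M(K^n)}n}\,\Big(\frac1n\sum_jx_j^2\Big)^{1/2}.
\]
\end{itemize}
\end{theorem}

\subsection{Equilibria above the threshold}

\begin{theorem}\label{th:super}
Suppose that $\cR>1$.
\begin{itemize}
\item[$(1)$] For all large $n$ there are at least $e^{cn}$ equilibria $K$ with
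\[
|K_{ii}-k_i|\le C/n,\qquad|K_{ij}|\le C/n\quad(i\ne j),\qquad M(K)\le Cn .
\]
Each has a real eigenvalue in $[z_c-C/n,z_c)$.
\item[$(2)$] Every diffuse sequence of equilibria satisfies $\liminf_nM(K^n)/n>0$.
\end{itemize}
\end{theorem}

The second parts of both theorems are proved in Appendix \ref{app:conv}, and the first parts in Appendix \ref{app:ex}. Together they show that the smallest possible order of $M(K^n)$ along diffuse equilibria jumps from $1$ to $n$ as $\cR$ crosses one.

\subsection{Homogeneous agents}

For identical agents, $\cR=\phi/\phi_c$ with $\phi_c=1/T(z_c)$.

\begin{corollary}\label{cor:hom}
Suppose that all agents have the same type and that $\phi\ne\phi_c$. For large $n$ there is a symmetric equilibrium
\[
\pi_i=k_n(x_i-\bar x)+z_n\bar x,\qquad k_n=k+O(1/n),
\]
with the following properties.
\begin{itemize}
\item[$(1)$] If $\phi<\phi_c$, then $z_n=z_\phi+O(1/n)$, where $z_\phi\in[k,z_c)$ solves $z-k=\phi\Gamma(z)$.
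\item[$(2)$] If $\phi>\phi_c$, then $z_n=z_c+O(1/n)$ and
\[
\Var_x[X_i(\tau)-\phi\bar X(\tau)]
=n\,\frac{P\beta(z_c)(z_c-k)}{1+\sigma^2z_c}\,(\cR-1)\,\bar x^2+O(|x|_\infty^2).
\]
\end{itemize}
\end{corollary}

The proof is at the end of Appendix \ref{app:ex}. Above the threshold, stronger competition no longer changes the limit of these strategies. It only raises the variance.

\begin{remark}
We do not treat the $n$-agent game at $\cR=1$, loadings $\sigma_i$ that are not proportional to $b_i-r$, or $\mu_{i2}\ne0$ with $r>0$. We make no claim about nonlinear or non-diffuse equilibria. For $\cR<1$ we do not exclude further diffuse equilibria with $M(K^n)$ of order $n$ or more.
\end{remark}

\section{Numerical Analysis}\label{sec:num}

Take $r=0$ and a hazard rate of $0.15$ per year. Let each stock have an expected return of $4\%$ and a volatility of $20\%$, with pairwise correlation $0.8$. With twenty years as the time unit,
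\[
\lambda=3,\qquad\sigma^2=1,\qquad\xi^2=\tfrac14,\qquad z_c=1 .
\]
Let $\mu=163/135\approx1.21$. Then $k=1/2$, $a=6/5$, $p=27/16$ and $\rho=0.81$, and Remark \ref{re:sign} applies. We obtain
\[
\Gamma(z)=\frac{27}{16}\cdot\frac{3.8z-z^2}{0.25z^2-4.285z+12.225},\qquad\phi_c=\frac{13}{15}.
\]
The table shows the limiting share of total wealth held in stocks in the equilibria of Corollary \ref{cor:hom}. The values of $\phi$ are rounded.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\phi$&$0$&$0.301$&$0.511$&$0.663$&$0.778$&$(13/15,1]$\\
\midrule
$\lim z_n$&$0.5$&$0.6$&$0.7$&$0.8$&$0.9$&$1$\\
Share in stocks&$62.5\%$&$75\%$&$87.5\%$&$100\%$&$112.5\%$&$125\%$\\
\bottomrule
\end{tabular}
\end{center}
For $\phi>13/15$ there is no linear MFE, and the variance of relative wealth is $0.14(15\phi-13)\,n\bar x^2+O(|x|_\infty^2)$. If the competition weights vary across agents, the threshold is $\av\phi=13/15$.

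\appendix

\section{Proof of Lemma \ref{le:pick}}\label{app:pick}

Put $k^*=(\delta-k)/(1+\sigma^2k)$, so that $\Delta(k,z)=(1+\sigma^2k)(k^*-z)$. Then $0<k<z_c<k^*<\delta\le L$ and $0<\rho<1$. Introduce the polynomials
\begin{align*}
\mathsf B(z)&=(1+v\delta-\xi^2z)(L-z)-\rho\Delta(k,z),\\
\mathsf N(z)&=(1+\sigma^2z)(L-z)-a\Delta(k,z),\\
\mathsf S(z)&=\xi^2z(\delta-z)-(1+vk-\rho)\Delta(k,z).
\end{align*}
Over the denominator $(L-z)\Delta(k,z)$, the numerators of $\beta$ and $\nu$ are $\mathsf B$ and $p\mathsf N$. Thus $\Gamma=p\mathsf N/\mathsf B$. We have $pa=\rho(L-k)$ and
\[
(z-k)(1+v\delta-\xi^2z)-p(1+\sigma^2z)=\xi^2z(\delta-z)-(1+vk)\Delta(k,z).
\]
These two identities give $(z-k)\mathsf B-p\mathsf N=(L-z)\mathsf S$. Therefore
\begin{equation}\label{eq:invPsi}
\frac1\Psi=\frac{(z-k)\mathsf B}{z\,\mathsf S}=\frac{L-z}z+\frac{p\,\mathsf N}{z\,\mathsf S}.
\end{equation}

\noindent\textbf{Step 1. Signs on the real axis.} For $z\le k^*$ we have $1+v\delta-\xi^2z\ge1+\sigma^2k$ and $L-z>k^*-z$. Hence $\mathsf B(z)>0$ there. The polynomial $\mathsf N$ is concave, with $\mathsf N(0)=r(r+k)/(L-k)\ge0$ and $\mathsf N(L)>0$. Hence $\mathsf N>0$ on $(0,L]$. This proves $\beta,\Gamma>0$ on $(0,z_c]$.

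Next, $\mathsf S(k)=-p\mathsf N(k)/(L-k)<0$, while $\mathsf S(k^*)>0$ and $\mathsf S(\delta)>0$. So the concave quadratic $\mathsf S$ has roots $\zeta_1\in(k,k^*)$ and $\zeta_2>\delta$. It is negative for $z<0$, and \eqref{eq:invPsi} gives $\Psi<0$ there.

\medskip\noindent\textbf{Step 2. Partial fractions.} With $\zeta_0=0$, write
\[
\frac1{\Psi(z)}=-1+\sum_{j=0}^2\frac{c_j}{z-\zeta_j}.
\]
By Step 1, $c_0=-k\mathsf B(0)/\mathsf S(0)>0$ and $c_1=(\zeta_1-k)\mathsf B(\zeta_1)/(\zeta_1\mathsf S'(\zeta_1))>0$. Expanding the last expression in \eqref{eq:invPsi} at infinity gives
\[
c_0+c_1+c_2=L+p\sigma^2/\xi^2>0 .
\]
For $z\in\HH$ we have $\re z<\zeta_2/2$, so $\zeta_2$ is the farthest of the three poles. Away from the poles, it follows that
\[
\sum_j\frac{c_j}{|z-\zeta_j|^2}\ge\frac{c_0+c_1+c_2}{|z-\zeta_2|^2}>0 .
\]
The left side equals $-\im(1/\Psi)/\im z$ for nonreal $z$, and $-(1/\Psi)'$ for real $z$. Also $\Psi'(\zeta_1)=1/c_1>0$. This proves the remaining claims about $\Psi$. It also shows that $\mathsf B$ has no nonreal zero in $\HH$, which gives the analyticity of $1/\beta$ and $\Gamma$. \qed

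\section{Proofs of Proposition \ref{pr:M} and Theorem \ref{th:mfg}}\label{app:mf}

\begin{proof}[Proof of Proposition \ref{pr:M}]
\textbf{Step 1. Winding numbers.} For a bounded weight $\omega\ge0$ on $\operatorname{supp}m$ with $\av\omega\le1$, put $\chi_\omega=1-\av{\omega T}$. Then
\[
\psi(z):=\frac z{L-z}\chi_\omega(z)=(1-\av\omega)\frac z{L-z}+\av{\omega\Psi(z)} .
\]
By Lemma \ref{le:pick}, $\psi$ has positive imaginary part in the upper half of $\HH$. It is negative on $(-\infty,0)$ and strictly increasing on $(\bar k,z_c]$. So $\chi_\omega$ has at most one zero in $\HH\setminus[0,\bar k]$, and that zero lies in $(\bar k,z_c]$.

Let $R'\in(\bar k,z_c]$. The function $\psi$ maps the upper half of the circle $|z|=R'$ to a path through the upper half-plane that ends on the negative axis. By symmetry, its winding number on the circle is $1$ if $\psi(R')>0$ and $0$ if $\psi(R')<0$. The factor $z/(L-z)$ has winding number $1$. Hence
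\begin{equation}\label{eq:wind}
\wind\chi_\omega=0\ \text{ if }\chi_\omega(R')>0,\qquad
\wind\chi_\omega=-1\ \text{ if }\chi_\omega(R')<0 .
\end{equation}

\noindent\textbf{Step 2. The index.} The equation $(I-\cM)h=g$ reads
\begin{equation}\label{eq:ext}
\chi h=g-\av{\phi\,h(k)\,T}.
\end{equation}
If $g$ is analytic near $\HH$, this formula and Step 1 extend $h$ analytically to a neighborhood of $\HH$. When $\cR=1$, the point $z_c$ must be excluded.

Let $P_+$ be the Riesz projection on the circle $|z|=R$. Then $(I-\cM)h=P_+(\chi h)+\av{\phi h(k)P_+T}$. The last term is compact, as an integral of a norm-continuous family of rank-one operators. A Toeplitz operator with continuous nonvanishing symbol is Fredholm, and its index is minus the winding number of the symbol \cite[Chapter 7]{Do}. By \eqref{eq:wind}, $I-\cM$ has index $0$ if $\cR<1$ and index $1$ if $\cR\ge1$.

If $h$ is in the kernel and $\phi h(k)=0$ almost surely, then \eqref{eq:ext} gives $h=0$. This proves (2).

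\medskip\noindent\textbf{Step 3. A maximum principle.} Let $\cR\ne1$. The kernel is invariant under $h\mapsto\overline{h(\bar z)}$, so it is spanned by functions that are real on the real axis. Let $h\ne0$ be such an element, with its sign chosen so that $\av{\phi h(k)}\ge0$. Put $h^*=\max_{\operatorname{supp}m}h(k)$. If $h^*\le0$, then $\phi h(k)=0$ almost surely, which is impossible. So $h^*>0$, and the weight
\[
\omega=\phi\,\big(1-h(k)/h^*\big)
\]
satisfies $\omega\ge0$ and $\av\omega\le\av\phi\le1$. By \eqref{eq:ext},
\[
\chi\cdot(1-h/h^*)=\chi_\omega .
\]
Choose $R'\in[R,z_c)$ with $\chi_\omega(R')\ne0$. The analytic function $1-h/h^*$ vanishes at the value of $k$ where the maximum is attained. The argument principle on $|z|=R'$ therefore gives $\wind\chi_\omega-\wind\chi\ge1$. By \eqref{eq:wind}, this forces $\chi(R')<0<\chi_\omega(R')$.

The first inequality shows that $\cR>1$. So the kernel is trivial when $\cR<1$, which proves (1). The second gives $\chi_\omega(z_c)>0$ by monotonicity. Since $\chi(z_c)<0$, we obtain $h(z_c)>h^*>0$.

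If the kernel had dimension at least two, it would contain a real $h\ne0$ with $\av{\phi h(k)}=0$. The argument would then apply to both $h$ and $-h$, giving $\pm h(z_c)>0$. So the kernel has dimension one, and $I-\cM$ is onto because its index is one. Normalizing $h^*=1$ proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mfg}]
\textbf{Step 1. The equilibrium equation.} A profile is admissible if and only if $\tilde p>0$ for every type and the spectrum of $\bK$ lies in $\cD$. To see this, define $\cN_0$ with $\bK$ in place of $K$. If $\cX(\tau)$ is square integrable for every initial state, uniform boundedness gives a bounded $Y\succeq0$ with $\cN_0Y=I$. Testing on approximate eigenvectors puts the boundary of the spectrum in $\cD$, and hence all of it by convexity. Conversely, if the spectrum lies in $\cD$, then $e^{-t\cN_0}$ decays exponentially because $\re\Delta>0$ on $\cD\times\cD$. Given this, the scalar linear equation for $X$ has finite second moments for all initial states exactly when $\tilde p>0$.

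The computation leading to \eqref{eq:dec} applies to the state $(x,\cX)$. Its last three terms are absent, since the agent does not affect $\cX$. An admissible profile is thus an MFE if and only if
\begin{equation}\label{eq:mfe}
\tk=k,\qquad U_\eta=\phi\,\bar e\,\Gamma_\eta(\bK)\quad\text{for all }\eta .
\end{equation}

\noindent\textbf{Step 2. Necessity and uniqueness.} Suppose that \eqref{eq:mfe} holds, and let $h$ be analytic in $\cD$. Integrate the identity
\[
(z-\bK)^{-1}=(z-k)^{-1}\big(I+U(z-\bK)^{-1}\big)
\]
against $h$ along a contour in $\cD$ around the spectrum and $[0,\bar k]$. Averaging over types gives $\bar e\,h(\bK)=\av{h(k)\,\cdot\,}+\av{U_\eta h[\bK,k]}$. By \eqref{eq:mfe}, this is
\begin{equation}\label{eq:dual}
\bar e\,\big((I-\cM)h\big)(\bK)=\av{h(k)\,\cdot\,}.
\end{equation}
If $\cR\ge1$, the function in Proposition \ref{pr:M}(2), extended by \eqref{eq:ext}, contradicts \eqref{eq:dual}. If $\cR<1$, taking $h=h_\eta$ gives \eqref{eq:u}.

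\medskip\noindent\textbf{Step 3. Existence.} Let $\cR<1$. For $g\in\cH$, put $h=(I-\cM)^{-1}g$ and define the functional $\Phi(g)=\av{h(k)\,\cdot\,}$. Define $\bK$ by \eqref{eq:u}, so that $U_\eta=\phi\Phi(\Gamma_\eta)$. Since $\cM1=0$, we have $\Phi(1)=\bar e$. Since $(zh)[z,k]=z\,h[z,k]+h(k)$, we have $(I-\cM)(zh)=zg-\av{\phi h(k)\Gamma}$. This says that $\Phi(zg)=\Phi(g)\bK$.

For $|w|>R$, it follows that
\[
\cX\longmapsto\frac{\cX(\eta)+\phi\,\Phi\big(\Gamma_\eta/(w-z)\big)\cX}{w-k(\eta)}
\]
is a left inverse of $w-\bK$. That operator is a compact perturbation of an invertible one, so it is invertible. The spectrum of $\bK$ therefore lies in $\{|z|\le R\}\subset\cD$. Finally, $\Phi(g)=\bar e\,g(\bK)$ holds for polynomials, and hence for $g=\Gamma_\eta$ by its Taylor series. This is \eqref{eq:mfe}.
\end{proof}

\section{Proofs of Theorems \ref{th:sub}(2) and \ref{th:super}(2)}\label{app:conv}

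Let $\cR\ne1$, and let $K=K^n$ be a diffuse sequence of equilibria. Suppose that $\epsilon:=\sqrt{M(K)/n}\to0$, possibly along a subsequence. Take $\tk_i=K_{ii}$. Since $\cN$ is uniformly bounded, $M(K)\ge c$, and so $1/n\le C\epsilon/\sqrt n$.

\medskip\noindent\textbf{Step 1. A resolvent bound.} We use the following inequality from \cite[Section 2.1]{Gi}. If $w$ is at distance $d>0$ from the spectrum of a matrix $K$, then
\[
\|(w-K)^{-1}\|\le\sum_{j\ge0}\frac{\|K-K^*\|_{\rm F}^{\,j}}{\sqrt{j!}\;d^{\,j+1}},
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. In our case $\|K-K^*\|_{\rm F}\le C$, and the spectrum lies in a fixed compact set $\HH_0=\HH\cap\{|z|\le C\}$. Hence $\|g(K)\|\le C\sup|g|$ for $g$ analytic and bounded in a fixed neighborhood of $\HH_0$. In particular, $|G_i|\le C$.

\medskip\noindent\textbf{Step 2. Diagonal entries.} Let $0\preceq H\preceq CM(K)I$. The $i$-th column of $K$ differs from $\tk_ie_i^\top$ by a vector of length $O(n^{-1/2})$. The Cauchy--Schwarz inequality for $H$ gives
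\[
(HK)_{ii}=\tk_iH_{ii}+O\big(\epsilon\sqrt{H_{ii}}\big),\qquad
(\cN H)_{ii}=\tilde p_iH_{ii}+O\big(\epsilon\sqrt{H_{ii}}+\epsilon^2\big).
\]
Take $H=H_i$. The $i$-th entry of \eqref{eq:F} and $\tk_i\ge0$ give $(H_i)_{ii}\le C$. Since $(\cN H_i)_{ii}=\lambda(1-\phi_i/n)^2$, we get $\tilde p_i\ge c$. Taking $H=Y$ then gives $Y_{ii}\le C$.

\medskip\noindent\textbf{Step 3. The approximate mean-field equation.} Now $\tk_i\in[0,z_c-c]$. For a row $\mathbf r$ and $w$ on a fixed contour around $\HH_0$,
\[
\mathbf r(w-K)^{-1}=\big(\mathbf r+\mathbf r(w-K)^{-1}U\big)\diag(w-\tk)^{-1}.
\]
The columns of $U$ have length $O(n^{-1/2})$, so Step 1 yields $|\mathbf r(w-K)^{-1}|_\infty\le C|\mathbf r|_\infty$. Thus $A_i$, $D_i$ and the bracket in \eqref{eq:dec} have entries $O(1/n)$, and $|Z_i|=O(1/n)$.

By \eqref{eq:Sigma}, $\pm\Sigma_i\preceq CI/n$, and therefore $\pm Q_i\preceq CY/n$. It follows that
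\[
|e_iQ_i|\le Cn^{-1}\sqrt{Y_{ii}\|Y\|}\le C\epsilon/\sqrt n .
\]
The $i$-th entry of \eqref{eq:dec} gives $f_i(\tk_i)=O(\epsilon/\sqrt n)$. Hence $\tk_i-k_i=O(\epsilon/\sqrt n)$ by \eqref{eq:k}. Multiplying \eqref{eq:dec} by $\tilde\beta_i(K)^{-1}$, we conclude that
\begin{equation}\label{eq:approx}
K_i=k_ie_i+\phi_i\bar e\,\Gamma_i(K)+E_i,\qquad|E_i|\le C\epsilon/\sqrt n .
\end{equation}

\noindent\textbf{Step 4. Conclusion.} For $h$ analytic near $\HH$ we have $e_ih(K)=h(k_i)e_i+(K_i-k_ie_i)h[K,k_i]$. Averaging over $i$ and using \eqref{eq:approx} gives
\begin{equation}\label{eq:dualn}
\bar e\,\big((I-\cM_n)h\big)(K)=\frac1n\sum_jh(k_j)e_j+\frac1n\sum_iE_i\,h[K,k_i].
\end{equation}
If $\cR>1$, take $h$ from Proposition \ref{pr:M}(3). Then $(I-\cM_n)h\to0$ uniformly near $\HH_0$. So the left side and the last term of \eqref{eq:dualn} have length $o(n^{-1/2})$. The remaining term has length $n^{-1/2}\av{h(k)^2}_n^{1/2}\ge cn^{-1/2}$. This contradiction proves Theorem \ref{th:super}(2).

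If $\cR<1$, take $h=(I-\cM_n)^{-1}\Gamma_i$. By \eqref{eq:ext} for $m_n$, these functions are uniformly bounded near $\HH_0$. Then \eqref{eq:approx} and \eqref{eq:dualn} give Theorem \ref{th:sub}(2). \qed

\section{Proofs of Theorems \ref{th:sub}(1) and \ref{th:super}(1) and Corollary \ref{cor:hom}}\label{app:ex}

We build $K$ from a few small parameters and choose them by Brouwer's theorem. When $\cR>1$, one eigenvalue of $K$ is placed near $z_c$, and Step 1 finds its approximate eigenvector. When $\cR<1$, Step 1 is omitted, the vectors $y$ and $\ell$ below are zero, and the parameters $z_0,\theta,\Lambda$ are not used. Throughout, $n$ is large.

\medskip\noindent\textbf{Step 1. The critical eigenvector.} Let $\cR>1$, and let $h$ be as in Proposition \ref{pr:M}(3). Put
\[
\hat w_i(s)=p_i(s-\phi_i)^2+\xi_i^2z_c^2s^2,\qquad
\vartheta_i=\frac{h(k_i)}{(z_c-k_i)\beta_i(z_c)} .
\]
For a column $y\in\mathbb R^n$ and a number $\alpha$, consider
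\begin{equation}\label{eq:seed}
\mathcal E_i(y,\alpha):=y_i-\phi_iT_i(z_c)+\alpha\vartheta_i\hat w_i(y_i)=0\quad(1\le i\le n),\qquad\bar ey=1 .
\end{equation}
We need solutions for which, uniformly in $n$,
\begin{equation}\label{eq:good}
|y|_\infty\le C,\qquad c\le\alpha\le C,\qquad\av{h(k)y}_n\ge c,
\end{equation}
and for which the Jacobian of \eqref{eq:seed} has a uniformly bounded inverse in the maximum norm. Here $\av{h(k)y}_n=\frac1n\sum_ih(k_i)y_i$.

Fix $h_1\in(1,h(z_c))$. The relatively open set $\mathcal O=\{\eta:\frac12<h(k)<h_1\}$ meets $\operatorname{supp}m$, so it contains at least $cn$ of the $\eta_i$. For small $\alpha>0$, the $i$-th equation has a root $y_i^+=\phi_iT_i(z_c)+O(\alpha)$ with bounded derivative in $\alpha$. If $\eta_i\in\mathcal O$, the formula for the sum of the roots gives a second root
\[
y_i^-=-\frac{\varsigma_i}{\alpha}+O(1),\qquad\varsigma_i=\frac1{\vartheta_i(p_i+\xi_i^2z_c^2)}\in[c,C].
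\]
The $O(1)$ term again has bounded derivative. At the two roots, $\partial_{y_i}\mathcal E_i=\pm(1+O(\alpha))$.

Let $\varepsilon>0$ be small, and let $\mathcal I$ be any set of $\lfloor\varepsilon n\rfloor$ agents with types in $\mathcal O$. Use $y_i^-$ on $\mathcal I$ and $y_i^+$ elsewhere. With $\varsigma=\frac1n\sum_{i\in\mathcal I}\varsigma_i\in[c\varepsilon,C\varepsilon]$,
\[
\bar ey=\cR-\varsigma/\alpha+O(\alpha+\varepsilon)+o(1).
\]
By the intermediate value theorem, $\bar ey=1$ for some $\alpha$ with $\varsigma/\alpha=\cR-1+O(\varepsilon)+o(1)$. At this point $\frac{\drm}{\drm\alpha}\bar ey=\varsigma/\alpha^2+O(1)\ge1$. This derivative is the Schur complement of the diagonal block of the Jacobian, so the inverse Jacobian is bounded for fixed $\varepsilon$.

Equation \eqref{eq:ext} at $z_c$ gives $\av{\phi T(z_c)h(k)}=(\cR-1)h(z_c)$. Hence
\[
\av{h(k)y}_n\ge(\cR-1)\big(h(z_c)-h_1\big)-O(\varepsilon)-o(1).
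\]
Fix $\varepsilon$ small enough. Then \eqref{eq:good} holds uniformly in $\mathcal I$, and there are at least $2^{\lfloor\varepsilon n\rfloor}$ choices of $\mathcal I$. Also $y_i<-2$ on $\mathcal I$ and $y_i>-\frac12$ elsewhere.

Fix one of these solutions. The second derivatives of $\mathcal E$ are uniformly bounded near it. By the inverse function theorem, there is $\theta_0>0$, independent of $n$, with the following property. For $|\theta|_\infty\le\theta_0$, the system $\mathcal E(y,\alpha)=\theta$, $\bar ey=1$ has a nearby solution that is uniformly Lipschitz in $\theta$ and satisfies \eqref{eq:good}. For this solution put
\[
\Lambda=\frac{\alpha\,\av{h(k)y}_n}{1+\sigma^2z_c}\in[c,C].
\]

\noindent\textbf{Step 2. Construction of $K$.} The parameters are real and range over the box
\begin{equation}\label{eq:box}
|\tk_i-k_i|\le n^{-1/2},\qquad|E_{ij}|\le n^{-3/2},\qquad|z_0-z_c|\le n^{-1/2},\qquad|\theta|_\infty\le\theta_0 .
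\end{equation}
All objects below are continuous on this box, and all estimates are uniform on it. Let $\Theta(z)$ be the matrix with rows
\[
\Theta_i(z)=(z-\tk_i)e_i-\phi_i\tilde\Gamma_i(z)\bar e-E_i .
\]
Give the row spaces $\cH^n$ and $\mathbb C^n$ their maximum norms. We divide $\mathbf g\in\cH^n$ by $\Theta$, that is, we solve
\[
\mathbf q\Theta+\mathbf r=\mathbf g
\]
for a quotient $\mathbf q\in\cH^n$ and a constant remainder $\mathbf r$. For $\tk=k$ and $E=0$, set $\psi=\frac1n\sum_i\phi_i\Gamma_i\mathbf q_i$. The equation is then equivalent to
\begin{equation}\label{eq:div}
\mathbf q_j=(\mathbf g_j+\psi)[\cdot,k_j],\qquad\mathbf r_j=(\mathbf g_j+\psi)(k_j),\qquad
(I-\cM_n)\psi=\frac1n\sum_i\phi_i\Gamma_i\,\mathbf g_i[\cdot,k_i].
\end{equation}
General parameters change the map $(\mathbf q,\mathbf r)\mapsto\mathbf q\Theta+\mathbf r$ by $O(|\tk-k|_\infty+n\max|E_{ij}|)=o(1)$ in norm.

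If $\cR<1$, this map therefore has a uniformly bounded inverse. Let $\Phi(\mathbf g)$ be the remainder of $\mathbf g$.

If $\cR>1$, the map $\psi\mapsto\big((I-\cM_n)\psi,\av{\psi(k)y}_n\big)$ has a uniformly bounded inverse, by Proposition \ref{pr:M}(3), \eqref{eq:good} and $\cM_n\to\cM$. So does $(\mathbf q,\mathbf r)\mapsto(\mathbf q\Theta+\mathbf r,\ \mathbf ry/n)$. Let $\Phi(\mathbf g)$ be the remainder of $\mathbf g$ with $\Phi(\mathbf g)y=0$. Let $\ell$ be the remainder of $0$ with $\ell y=1$. By \eqref{eq:div},
\begin{equation}\label{eq:ell}
n\ell_j=h(k_j)/\av{h(k)y}_n+o(1).
\end{equation}

In both cases put $\Pi=I-y\ell$. Then $\Phi(\mathbf q\Theta)=0$, and $\Phi(\mathbf r)=\mathbf r\Pi$ for constant rows. Let $K_0$ be the real matrix with rows $\Phi(ze_i)$, so that $K_0y=0$. If $\mathbf r$ is any remainder of $\mathbf g$, then $\Phi(z\mathbf g)=\mathbf rK_0$. In particular,
\[
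\ell K_0=0,\qquad\Phi(z\mathbf g)=\Phi(\mathbf g)K_0 .
\]
Define $K=K_0+z_0\,y\ell$, so that $Ky=z_0y$ and $\ell K=z_0\ell$.

For $|w|>R$, let $S(w)$ have rows $\Phi(e_i/(w-z))$. Then $S(w)(w-K_0)=\Pi$. An eigenvector of $K_0$ with nonzero eigenvalue is fixed by $\Pi$, so the spectrum of $K_0$ lies in $|z|\le R$. Consequently
\begin{equation}\label{eq:res}
(w-K)^{-1}=S(w)+\frac{y\ell}{w-z_0},\qquad|\mathbf rS(w)|_\infty\le\frac{C|\mathbf r|_\infty}{|w|-R}.
\end{equation}
For $g$ analytic and bounded in a fixed disk of radius greater than $z_c$, this gives $|\mathbf rg(K)|_\infty\le C\sup|g|\,|\mathbf r|_\infty$. Power series give $\Phi(g\mathbf r)=\mathbf rg(K)\Pi$. Thus $\Phi(\Theta_i)=0$ and $\bar ey=1$ (when $y\neq0$) yield
\begin{equation}\label{eq:U}
U_i:=K_i-\tk_ie_i=\phi_i\bar e\,\tilde\Gamma_i(K)+E_i+s_i\ell,\qquad
s_i=(z_0-\tk_i)y_i-\phi_i\tilde\Gamma_i(z_0)-E_iy .
\end{equation}
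In particular, $U_i$, $A_i$ and $D_i$ have entries $O(1/n)$.

\medskip\noindent\textbf{Step 3. Second moments.} Consider pairs $(Q,q)$ of a symmetric matrix and a vector, with
\[
\|(Q,q)\|=n^2\max_{j,l}|Q_{jl}|+n|q|_\infty,\qquad\iota(Q,q)=Q+\diag q .
\]
By \eqref{eq:Ndiag}, $\cN\diag q=\diag(\tilde pq)+\mathcal Cq$, where $\mathcal Cq$ has entries $O(|q|_\infty/n)$. Also $\sum_j\xi_j^2Q_{jj}K_j^\top K_j$ is $\diag(\xi_j^2\tk_j^2Q_{jj})$ plus a matrix with entries $O(\max|Q_{jl}|/n)$. So there is an operator $\hat\cN$ on pairs with
\[
\iota\hat\cN=\cN\iota,\qquad\hat\cN=\hat\cN_0+O(1/n),\qquad\hat\cN_0(Q,q)=(\cN_0Q+\mathcal Cq,\ \tilde pq).
\]
Every eigenvalue of $\cN$ is an eigenvalue of $\hat\cN$, because $\iota$ is onto.

Fix $R'\in(R,z_c)$. Choose $c_0>0$ such that $\tilde p_j\ge3c_0$, and such that $\re\Delta(z,w)\ge3c_0$ for $|z|\le R'$ and $|w|\le z_c+n^{-1/2}$. Apply the holomorphic functional calculus to left multiplication by $K^\top$ and right multiplication by $K$. By \eqref{eq:res}, the contours may be taken as the circle of radius $R'$ together with the residue at $z_0$. For $\re\kappa\le2c_0$ this gives
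\[
(\cN_0-\kappa)^{-1}Q=\frac{y^\top Qy}{\kappa_0-\kappa}\,\ell^\top\ell+\mathcal B(\kappa)Q,\qquad\kappa_0=\Delta(z_0,z_0)=o(1).
\]
Here $\mathcal B(\kappa)$ is analytic and uniformly bounded in the entrywise maximum norm. Since $\hat\cN_0$ is triangular, its resolvent is uniformly bounded on $\{\re\kappa\le2c_0,\ |\kappa|\ge c_0\}$. By a Neumann series, the resolvent of $\hat\cN$ differs from it there by $O(1/n)$.

If $\cR<1$, there is no pole, and the same bounds hold for all $\re\kappa\le2c_0$. So $K$ is admissible and $\hat\cN^{-1}$ is uniformly bounded. In this case put $\hat{\mathcal P}=0$ and $\hat{\mathcal S}=\hat\cN^{-1}$.

If $\cR>1$, the spectral projection of $\hat\cN_0$ for the disk $|\kappa|<c_0$ has rank one and equals
\[
\hat{\mathcal P}_0(Q,q)=y^\top\Big(Q-\mathcal C\frac q{\tilde p-\kappa_0}\Big)y\ (\ell^\top\ell,0).
\]
Integrate the two resolvents, and $\kappa$ times them, over $|\kappa|=c_0$. This shows that $\hat\cN$ has exactly one eigenvalue $\kappa_1$ with $\re\kappa_1\le2c_0$. It is simple and real, with $\kappa_1=\kappa_0+O(1/n)$, and its projection is $\hat{\mathcal P}=\hat{\mathcal P}_0+O(1/n)$. The operator
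\[
\hat{\mathcal S}=\frac1{2\pi\mathrm i}\oint_{|\kappa|=c_0}(\hat\cN-\kappa)^{-1}\frac{\drm\kappa}\kappa
\]
is uniformly bounded. Whenever $\kappa_1\ne0$, we have $\hat\cN^{-1}=\kappa_1^{-1}\hat{\mathcal P}+\hat{\mathcal S}$.

\medskip\noindent\textbf{Step 4. The equilibrium equation.} By \eqref{eq:Sigma}, $\Sigma_i=\iota\hat\Sigma_i$ for a uniformly bounded pair $\hat\Sigma_i$. Its vector part has the single entry $2\xi_i^2D_{ii}\tk_i^2=O(1/n)$. Hence
\[
\hat{\mathcal P}_0\hat\Sigma_i=\big(w_i+O(1/n)\big)(\ell^\top\ell,0),\qquad w_i=y^\top\Sigma_iy .
\]
We will arrange that $\kappa_1=1/(n\Lambda)$ when $\cR>1$. Accordingly, define on the whole box
\begin{equation}\label{eq:Q}
Q_i^\circ=\iota(n\Lambda\hat{\mathcal P}+\hat{\mathcal S})\hat\Sigma_i=n\Lambda w_i\,\ell^\top\ell+\iota\,O(1).
\end{equation}
Let $F_i^\circ$ be the right side of \eqref{eq:dec} with $Q_i^\circ$ in place of $Q_i$. Its last three terms add up to $\Lambda w_i\,n\ell_i(1+\sigma^2z_0)\ell$ plus a remainder row. The $i$-th entry $d_i$ of that row is $O(1/n)$, and its other entries are $O(n^{-2})$. Using \eqref{eq:U} and \eqref{eq:res}, we can therefore write
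\begin{equation}\label{eq:Fo}
F_i^\circ=\big(f_i(\tk_i)+d_i\big)e_i+\tilde P_i\big[E_i+V_i+(s_i+t_i)\ell\big]\tilde\beta_i(K),\qquad
t_i=\frac{\Lambda(1+\sigma^2z_0)\,n\ell_i\,w_i}{\tilde P_i\tilde\beta_i(z_0)},
\end{equation}
where $V_i$ has entries $O(n^{-2})$.

For $\cR>1$ we compute $w_i$ from \eqref{eq:Sigma}. We have $U_iy=(z_0-\tk_i)y_i$ and $\Delta(k,z_c)=(z_c-k)(1+\sigma^2z_c)$. We also have $v(z_c-k)^2+2(1+vk)(z_c-k)=p+\xi^2z_c^2$. These give
\[
w_i=\lambda\phi_i^2-2\lambda\phi_iy_i+P_i(p_i+\xi_i^2z_c^2)y_i^2+o(1)=P_i\hat w_i(y_i)+o(1).
\]
By \eqref{eq:ell} and the definition of $\Lambda$,
\begin{equation}\label{eq:st}
s_i+t_i=(z_c-k_i)\,\mathcal E_i(y,\alpha)+o(1)=(z_c-k_i)\theta_i+o(1).
\end{equation}

\noindent\textbf{Step 5. The fixed point.} Let $f_i^{-1}$ be the local inverse of $f_i$ at $k_i$; recall that $f_i'(k_i)\ge v_i$. Define new parameters by
\[
\tk_i'=f_i^{-1}(-d_i),\qquad E_i'=-V_i,\qquad
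\Delta(z_0',z_0')=\frac1{n\Lambda}+\kappa_0-\kappa_1,\qquad
\theta_i'=\theta_i-\frac{s_i+t_i}{z_c-k_i},
\]
where $z_0'$ is the solution near $z_c$. Then
\[
\tk_i'-k_i=O(1/n),\qquad E_{ij}'=O(n^{-2}),\qquad z_0'-z_c=O(1/n),\qquad\theta_i'=o(1),
\]
the last by \eqref{eq:st}. So this continuous map sends the box \eqref{eq:box} into itself and has a fixed point.

At the fixed point $F_i^\circ=0$ by \eqref{eq:Fo}. If $\cR>1$, we also have $\kappa_1=1/(n\Lambda)>0$. In both cases $K$ is admissible and $Q_i=Q_i^\circ$. By Theorem \ref{th:ver}, $K$ is an equilibrium.

The matrix $I/n$ is the image of a pair of norm one. The operator norm of $\iota(Q,q)$ is at most $\|(Q,q)\|/n$. Hence $M(K)\le\lambda\|\hat\cN^{-1}\|$, which is $O(1)$ if $\cR<1$ and $O(n)$ if $\cR>1$.

Let $\cR<1$. For $\tk=k$ and $E=0$, formula \eqref{eq:div} shows that $n\phi_i\Phi(\Gamma_i\bar e)$ has entries $u_n(\eta_i,\eta_j)$. At the fixed point, $\Phi$ and $\tilde\Gamma_i$ differ from their unperturbed values by $O(1/n)$ in norm. Now \eqref{eq:U} proves Theorem \ref{th:sub}(1).

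Let $\cR>1$. Then $z_0=z_c+O(1/n)$, and $z_0<z_c$ by admissibility. It is simple and is the only eigenvalue of $K$ outside $|z|\le R$. So $K$ determines its normalized eigenvector $y$. Since $\theta=o(1)$, it also determines $\mathcal I=\{i:y_i<-1\}$. Different sets $\mathcal I$ thus give different equilibria, which proves Theorem \ref{th:super}(1). \qed

\begin{proof}[Proof of Corollary \ref{cor:hom}]
If $\cR>1$, then $h(k)=1$. In Step 1 use instead the solution
\[
y=(1,\ldots,1)^\top,\qquad\alpha=\frac{\cR-1}{\vartheta\,\hat w(1)}>0 .
\]
It satisfies \eqref{eq:good}. Since $\hat w'(1)>0$, we have $\partial_{y_i}\mathcal E_i>1$. The Schur complement $-\vartheta\hat w(1)/\partial_{y_i}\mathcal E_i$ is a nonzero constant, so the inverse Jacobian is bounded.

In both regimes, the map of Step 5 now commutes with permutations of the agents. Applying Brouwer's theorem to the permutation-invariant part of the box gives a symmetric equilibrium, which has the stated form.

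If $\cR<1$, the space $L^2(m)$ is one-dimensional, and \eqref{eq:mfe} reads $z-k=\phi\Gamma(z)$. This equation has a root in $[k,z_c)$ by the intermediate value theorem. Theorems \ref{th:mfg} and \ref{th:sub}(1) then give (1).

If $\cR>1$, symmetry gives $y_i=1$, $\ell=\bar e$ and $z_n=z_0$. The equation $s_i+t_i=0$ becomes
\[
\Lambda w_i=\frac{P\beta(z_c)(z_c-k)(\cR-1)}{1+\sigma^2z_c}+O(1/n).
\]
By \eqref{eq:Q}, the variance is $x^\top H_ix-(G_ix)^2=n\Lambda w_i\bar x^2+O(|x|_\infty^2)$. This gives (2).
\end{proof}

\end{document}
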